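# The Price of Not Knowing the States: Empirical Decision Theory under Hostile Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical decision theory replaces the state space by a protocol of act–consequence pairs. Its guarantees so far require the protocol to be nearly i.i.d. We allow deterministic, dependent and hostile mechanisms, and compare an agent who sees only her protocol with an agent who knows the states, the acts and the credal set. Under a mild continuity condition, the first agent can secure as much as the second in every decision problem if and only if her preferences are convex. In general, the worst-case price of not knowing the states is exactly the convexity defect of her criterion. For convex preferences and $k$ acts we also determine the speed of learning. If nature may choose any state, the state space is worth exactly $k-1$ trials, however large the class of utility functions. If nature is confined to an unknown credal set, the minimax loss after $T$ trials is $(k/T)^{1/3}$ up to a logarithmic factor, for horizons up to exponential in $k$. As a by-product, Blackwell's approachability theorem holds in every normed space when the agent has finitely many actions.

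## 1 Introduction

This article asks what a decision maker loses by not knowing the state space. Jansen, Schollmeyer, Augustin and Rodemann (2025) proposed to base decisions on a *protocol* alone, that is, on the list of acts tried so far and their consequences. We determine when such an agent can do as well as her classical counterpart, even though the mechanism behind the protocol works against her. The following variant of their running example shows what this demands.

**Example 1.** An employee clocks out with a red or a blue card. The red card adds $x$ lunch vouchers to her account and removes $x$ coffee vouchers. The blue card does the reverse. The machine chooses $x\in\{1,2,3\}$ after seeing the card. The employee cares about the smaller of her two average daily gains.

If she uses red with any fixed frequency $w$, the machine can hold her to $\min(4w-3,\,1-4w)\le-1$. If she knows how the machine works, she secures $0$ by always topping up the lower balance. Can she match such an informed, adaptive colleague with every possible machine, using only her protocol?

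### 1.1 Motivation and Background

For i.i.d. protocols the answer is easy: she can estimate the law of each act and proceed classically. Jansen et al. (2025, Section 4.2) show that a mechanism which reacts to the chosen act can make such estimates point to a strictly dominated act. They name deterministic or hostile mechanisms as the first major limitation of their theory, and strongly dependent protocols as the second.

Classical decision theory does give guarantees in these situations, through the maximin principle and its credal versions. Whether states can be dispensed with therefore depends on whether these guarantees survive. The protocol does not identify the decision problem, because the mechanism may hide part of its repertoire for as long as it likes.

### 1.2 Related Work

The informed agent faces an approachability problem in the sense of Blackwell (1956). Perchet and Mannor (2013) study when convergence at rate $1/T$ is possible in known finite games. Rakhlin, Sridharan and Tewari (2011) tie approachability in a Banach space, with unrestricted action sets, to a martingale law of large numbers in that space.

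The closest methodological work concerns unknown games and opportunistic strategies in finite dimension (Mannor, Perchet and Stoltz, 2014; Bernstein, Mannor and Shimkin, 2014). Mannor et al. show that the best target in hindsight is generally unattainable. They approach weaker targets at rate $T^{-1/4}$ by minimizing regret in blocks. That technique can also be adapted to our benchmark for the minimum of finitely many expected utilities, so mere attainability in this case is not our contribution. Marinov et al. (2026) obtain opportunistic rates $T^{-1/4}$ and $T^{-1/3}$ when the opponent's actions are observed.

Our credal model is a version of the imprecise bandits of Kosoy (2024); see also Kosoy and Pathak (2026). These works maximize one expected reward. Nonlinear criteria of the realized consequences have been studied for i.i.d. bandits by Agrawal and Devanur (2014) and by Cassel, Mannor and Zeevi (2018).

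Three ingredients of our proofs have precedents. Carrying a bounded unsettled remainder is reminiscent of Grinberg and Sevastyanov (1980) and of the forecaster of Arunachaleswaran et al. (2025). Applying a fixed-point theorem on a grid follows Kakade and Foster (2008). The information bound inside our lower bound is that of Auer et al. (2002).

### 1.3 Contribution and Outline

Section 2 defines the classical benchmark. Section 3 introduces the strategy behind all our upper bounds. Against deterministic mechanisms it matches the informed agent on all but $k-1$ trials, with no condition on dimension or complexity (Theorem 1).

Section 4 treats credal mechanisms. Theorem 2 identifies the price of not knowing the states and shows that it vanishes exactly for convex preferences. Theorem 3 gives the minimax rate. Its lower bound shows that the square-root rate, which is available to the informed agent and in i.i.d. problems, is lost.

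Section 5 treats mechanisms that cannot see the current act (Theorem 4) and derives the result on normed spaces (Corollary 1). All proofs are in the Appendix.

## 2 The Classical Benchmark: Hostile Mechanisms with Known State Spaces

### 2.1 Worlds and Mechanisms

Let $\mathbb A=\{1,\dots,k\}$, $k\ge2$, be the set of acts, and let $\Delta_k$ be the set of probability vectors on $\mathbb A$. Let $C$ be a measurable space of consequences.

A classical decision problem consists of a state space $S$, maps $X_a:S\to C$ and a convex credal set $\mathcal M$ on $S$. It induces the sets $\mathcal M_a=\{\pi\circ X_a^{-1}:\pi\in\mathcal M\}$. Every family of nonempty convex sets arises in this way, with $S=C^k$.

**Definition 1.** A **world** is a family $\mathcal W=(\mathcal M_a)_{a\in\mathbb A}$ of nonempty convex sets of probability measures on $C$. In trial $t$ the agent chooses an act $A_t$. A **mechanism**, knowing $A_t$ and the past, then selects a law in $\mathcal M_{A_t}$, from which the consequence $c_t$ is drawn. The agent's **record** after $T$ trials is
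$$\mu_T=\frac1T\sum_{t\le T}\delta_{c_t}.$$

An **informed strategy** may use the world and all past states. An **empirical strategy** may use only the protocol $(A_s,c_s)_{s<t}$. Both may randomize and may depend on the horizon $T$.

### 2.2 Criteria and Values

Records are evaluated by a real-valued **criterion** $V$ on the probability measures on $C$. The corresponding preferences are *convex* if $V$ is **quasi-concave**:
$$V(\lambda P+(1-\lambda)Q)\ge\min\{V(P),V(Q)\}\qquad\text{for all }P,Q\text{ and }\lambda\in[0,1].$$

Examples are expected utility, quantiles, and the lower expectation $\inf_{f\in\mathcal F}\mathbb E_Pf$ over a class $\mathcal F$ of utilities $f:C\to[0,1]$. Incomplete preferences enter through
$$V_Q(P)=\inf_{f\in\mathcal F}(\mathbb E_Pf-\mathbb E_Qf).$$
This criterion is nonnegative exactly when $P$ dominates the reference law $Q$ in the stochastic order generated by $\mathcal F$.

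**Definition 2.** A sequence of strategies, one for each horizon, **secures** the level $v$ in $\mathcal W$ if, for every $\varepsilon>0$,
$$\sup_{\text{mechanisms}}\Pr\bigl(V(\mu_T)<v-\varepsilon\bigr)\longrightarrow0\qquad(T\to\infty).$$
The **classical value** $v(\mathcal W)$ is the supremum of the levels secured by informed strategies.

The **price of not knowing the states**, $\operatorname{pr}_k(V)$, is the infimum of all $p\ge0$ such that a single sequence of empirical strategies secures $v(\mathcal W)-p$ in every world with $k$ acts.

As Example 1 shows, the classical value can exceed the maximin value of every fixed mixture of acts.

## 3 Deterministic Mechanisms

### 3.1 The Stock Strategy

The agent keeps a small stock of consequences that she has already received, one batch per act. She combines them as well as possible and then replenishes whichever batch has run out.

**Definition 3.** The **stock strategy** with batch size $B$ stores a law $\hat P_a$ and a weight $r_a\in[0,B]$ for each act. Initially all weights are zero. It repeats the following steps.

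1. *Refill.* If some $r_a=0$, perform such an act $a$ in the next $B$ trials. Then let $\hat P_a$ be the empirical law of these $B$ consequences, and set $r_a=B$.
2. *Book.* If all $r_a>0$, choose $w\in\Delta_k$ maximizing $V(\sum_aw_a\hat P_a)$. Put $s=\min\{r_a/w_a:w_a>0\}$. Book the mixture $\sum_aw_a\hat P_a$ with weight $s$, and replace each $r_a$ by $r_a-sw_a$.

Booking uses no trial, and it always empties at least one batch.

### 3.2 The State Space Is Worth $k-1$ Trials

Suppose that nature may choose any state. Act $a$ can then produce any element of the unknown set $C_a=X_a(S)$. Put
$$v^\circ=\inf_{(c_a)\in\prod_aC_a}\ \max_{w\in\Delta_k}V\Bigl(\sum_aw_a\delta_{c_a}\Bigr).$$

**Theorem 1.** *Let $V$ be quasi-concave and attain its maximum on the convex hull of any $k$ point masses.*

*i) At no horizon can an informed strategy guarantee a value above $v^\circ$.*

*ii) Under the stock strategy with $B=1$, for every mechanism and at every time $T\ge k$, there are probability measures $R,R'$ with*
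$$\mu_T=(1-\gamma)R+\gamma R',\qquad V(R)\ge v^\circ,\qquad 0\le\gamma\le\frac{k-1}{T}.$$

*iii) No empirical strategy can guarantee ii) with a number smaller than $k-1$, even for expected utility.*

*Proof.* See Appendix. ∎

The record is thus a $\gamma$-contamination of a law that is at least as good as anything the informed agent can guarantee. The theorem applies to $V_Q$ for every class $\mathcal F$. This includes multivariate first-order dominance, whose upper sets have infinite VC dimension.

**Example 2.** In Example 1 the stock consists of the latest red outcome $(x,-x)$ and the latest blue outcome $(-y,y)$. Their best mixture cancels exactly, and at most one day remains unbooked. Neither cumulative balance ever falls below $-3$.

## 4 Credal Mechanisms

When nature is confined to a credal set, single consequences are noisy, and we need some continuity. For a class $\mathcal F$ of measurable functions $C\to[0,1]$, write $\mathfrak d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|\mathbb E_Pf-\mathbb E_Qf|$.

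**Assumption 1.** For every $\eta>0$ there are a finite class $\mathcal F$ and a constant $L$ such that
$$|V(P)-V(Q)|\le\eta+L\,\mathfrak d_{\mathcal F}(P,Q)\qquad\text{for all }P,Q.\tag{1}$$

This holds, for instance, for every weakly continuous criterion on a compact metric consequence space. It makes $V$ a uniform limit of Lipschitz functions of finitely many expectations. Hence $V$ is bounded and continuous in the weights of finite mixtures, and the maximizers in Definition 3 can be chosen measurably.

### 4.1 The Exact Price

**Definition 4.** The **convexity defects** of $V$ are
$$\kappa_k(V)=\sup_{P_1,\dots,P_k,\ \lambda\in\Delta_k}\Bigl[\min_iV(P_i)-V\Bigl(\sum_i\lambda_iP_i\Bigr)\Bigr],\qquad\kappa(V)=\sup_k\kappa_k(V).$$

We also put
$$\bar v(\mathcal W)=\inf_{(P_a)\in\prod_a\mathcal M_a}\ \max_{w\in\Delta_k}V\Bigl(\sum_aw_aP_a\Bigr).$$

**Theorem 2.** *Under Assumption 1,*
$$\kappa_k(V)\le\operatorname{pr}_k(V)\le\kappa(V).$$
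*Moreover:*

*i) $\sup_k\operatorname{pr}_k(V)=\kappa(V)$. If $C$ is finite, then $\operatorname{pr}_k(V)=\kappa(V)$ for every $k\ge|C|$.*

*ii) For each $k\ge2$, the price is zero if and only if $V$ is quasi-concave. In that case $v(\mathcal W)=\bar v(\mathcal W)$, and the stock strategy with $B=\lceil\sqrt T\rceil$ secures this value in every world.*

*Proof.* See Appendix. ∎

**Example 3.** Risk aversion does not make the price vanish. Let $V(P)$ be the mean of the worst half of $P$. Both $\delta_1$ and $\frac14\delta_0+\frac34\delta_2$ have value $1$, while their even mixture has value $3/4$. For this conditional value at risk, knowing the states is worth at least $1/4$, already with two acts.

### 4.2 The Minimax Rate

**Theorem 3.**

*i) Let $V$ be quasi-concave and satisfy (1) with $\eta=0$, $L=1$ and a finite class $\mathcal F$. For $\alpha\in(0,1)$ put $\ell=\log(2|\mathcal F|T/\alpha)$ and $B=\lceil\ell^{1/3}(T/k)^{2/3}\rceil$. In every world and against every mechanism, the stock strategy achieves*
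$$V(\mu_T)\ge v(\mathcal W)-3\Bigl(\frac{k\ell}{T}\Bigr)^{1/3}$$
*with probability at least $1-\alpha$.*

*ii) There are universal constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $k\le T\le e^{k/32}$. Then there are a finite set $C$ and a criterion $V(P)=\min_{f\in\mathcal F}\mathbb E_Pf$ with $|\mathcal F|\le T^4$ such that, for every empirical strategy, some world and some mechanism give*
$$V(\mu_T)\le v(\mathcal W)-c\Bigl(\frac kT\Bigr)^{1/3}$$
*with probability at least $1/2$.*

*Proof.* See Appendix. ∎

For the criteria in ii), the two bounds differ by a factor of order $(\log T)^{1/3}$. On the same criteria, an informed agent loses only $O(\sqrt{\log|\mathcal F|/T})$, by Blackwell's argument with exponential weights. An empirical agent in an i.i.d. world loses $\sqrt{k/T}$ up to logarithms (Agrawal and Devanur, 2014). The cube root is therefore caused by ignorance and hostility together.

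Because ii) reaches exponential horizons, it also excludes every bound of the form $\operatorname{poly}(k,\log|\mathcal F|,\log T)\,T^{-\beta}$ with $\beta>1/3$.

## 5 Mechanisms That Cannot See the Act

In Savage's model the current act does not influence the current state. The informed agent can then gain by randomizing, which raises the benchmark.

A **blind world** is a nonempty convex set $\mathcal N$ of tuples $(P_1,\dots,P_k)$, such as $\{(\pi\circ X_a^{-1})_a:\pi\in\mathcal M\}$. In each trial the mechanism selects a tuple, knowing the past but not the current act. Definition 2 applies unchanged.

**Theorem 4.** *Under Assumption 1, the price of not knowing the states in blind worlds is zero if and only if $V$ is quasi-concave. In that case the classical value is*
$$\bar v(\mathcal N)=\inf_{(P_a)\in\mathcal N}\ \max_{w\in\Delta_k}V\Bigl(\sum_aw_aP_a\Bigr).$$

*Proof.* See Appendix. ∎

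The proof runs the stock strategy on a grid of mixed acts. The same argument gives a version of Blackwell's theorem that needs no assumption on the geometry of the payoff space. For a tuple of vectors $m=(m_1,\dots,m_k)$, write $w\cdot m=\sum_aw_am_a$.

**Corollary 1.** *Let $G$ be a closed convex subset of any normed space. Let $\mathcal N$ be a convex set of $k$-tuples from the unit ball such that every $m\in\mathcal N$ has a $w\in\Delta_k$ with $w\cdot m\in G$. In round $t$ the agent chooses $w_t\in\Delta_k$, nature chooses $m^t\in\mathcal N$, and the agent observes only $w_t\cdot m^t$. For every $T$, a deterministic strategy that does not depend on $\mathcal N$ guarantees*
$$\operatorname{dist}\Bigl(\frac1T\sum_{t\le T}w_t\cdot m^t,\ G\Bigr)\le(3k+2)\,T^{-1/k}.$$

*Proof.* See Appendix. ∎

## 6 Summary, Discussion, and Future Research

### 6.1 Summary

Convexity of preferences is the exact condition under which a protocol can replace the state space against hostile mechanisms. The replacement costs $k-1$ trials when nature may choose any state. When nature is confined to an unknown credal set, accuracy $\varepsilon$ costs about $k/\varepsilon^3$ trials. Without convexity, a loss remains however long the protocol becomes.

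### 6.2 Discussion and Future Research

Our guarantees concern the consequences that the agent accumulates while she continues to adapt. They do not justify committing to one act after an experimental phase, which the example of Jansen et al. (2025, Section 4.2) rules out.

Three questions remain open here. For fixed $k$ and horizons beyond $e^{k/32}$, the exponent in Theorem 3 may improve. For nonconvex preferences and $k<|C|$, Theorem 2 only places the price between $\kappa_k$ and $\kappa$. We also do not know whether the exponent in Corollary 1 is optimal for $k\ge3$. No attempt was made to optimize the constants in Theorem 3.

## Appendix

### A1. Two Lemmas

**Lemma 1.** *After $T\ge kB$ trials of the stock strategy,*
$$\mu_T=(1-\gamma)R+\gamma R',\qquad 0\le\gamma\le\frac{kB-1}{T},$$
*where $R$ is a convex combination of the booked mixtures and $R'$ is a probability measure.*

*Proof.* The measure $\sum_{t\le T}\delta_{c_t}$ is the sum of three parts: the booked mixtures times their weights, the stock $\sum_ar_a\hat P_a$, and the point masses of the unfinished batch. Both steps of Definition 3 preserve this identity.

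After each trial, and the booking it may trigger, some $r_a$ is zero. So the stock has mass at most $(k-1)B$. The unfinished batch has mass at most $B-1$. ∎

Let $\mathcal G_n\subset\Delta_k$ consist of the vectors whose entries are multiples of $1/n$. Then $|\mathcal G_n|\le(n+1)^{k-1}$, and every $w\in\Delta_k$ has a $p\in\mathcal G_n$ with $\|p-w\|_1<k/n$.

**Lemma 2.** *Let $\mathcal N$ be a convex set of $k$-tuples in a real vector space, and let $G$ be a convex set whose intersection with every polytope is closed. Suppose that every $m\in\mathcal N$ has a $w\in\Delta_k$ with $w\cdot m\in G$. Then, for every family $(m^p)_{p\in\mathcal G_n}$ in $\mathcal N$, there are $w\in\Delta_k$ and probability weights $\lambda_p$ such that*
$$\sum_p\lambda_p\,w\cdot m^p\in G,\qquad\text{and}\qquad\lambda_p=0\ \text{ unless }\ \|p-w\|_1<k/n.$$

*Proof.* Let $\lambda_p(w)$ be the probability weights proportional to $(k/n-\|p-w\|_1)^+$. They are continuous in $w$, and $m(w)=\sum_p\lambda_p(w)m^p$ lies in $\mathcal N$.

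The correspondence $w\mapsto\{w'\in\Delta_k:w'\cdot m(w)\in G\}$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $w$. Take $\lambda_p=\lambda_p(w)$. ∎

### A2. Proofs of the Theorems

#### Proof of Theorem 1

**i)** Fix $c_a\in C_a$ for each $a$, and let the mechanism always answer $a$ with $c_a$. Every record is then a mixture of the $\delta_{c_a}$. Take the infimum over $(c_a)$.

**ii)** With $B=1$, each $\hat P_a$ is a point mass in $C_a$. Every booked mixture therefore has value at least $v^\circ$. By quasi-concavity, so does the law $R$ of Lemma 1.

**iii)** Let $C=\{0,1\}$ and $V(P)=P(\{1\})$. In world $a$, act $a$ always gives $1$ and all other acts always give $0$. Then $v^\circ=1$, so $\gamma T$ is at least the number of zeros received.

Feed a given strategy zeros for $k-1$ trials. At least one act remains untried, so some fixed act $a$ remains untried with probability at least $1/k$. In world $a$, the strategy receives $k-1$ zeros with at least this probability. ∎

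#### Proof of Theorem 2

Fix $\eta,\mathcal F,L$ as in (1). Consider $n$ given consecutive trials. Let $\hat P$ be the empirical law of their consequences, and let $\bar P$ be the average of the laws the mechanism selected in them. The Hoeffding–Azuma inequality gives
$$\Pr\bigl(\mathfrak d_{\mathcal F}(\hat P,\bar P)>x\bigr)\le2|\mathcal F|e^{-2nx^2}.\tag{2}$$

**Step 1: $v(\mathcal W)\le\bar v(\mathcal W)$.** Fix $P_a\in\mathcal M_a$, and let the mechanism always answer $a$ with $P_a$. Whatever the strategy, $\bar P$ is a mixture of the $P_a$. By (1) and (2), with probability tending to one,
$$V(\mu_T)\le\max_wV\Bigl(\sum_aw_aP_a\Bigr)+2\eta.$$
Both $\eta$ and $(P_a)$ were arbitrary.

**Step 2: the upper bound on the price.** Run the stock strategy with $T\ge kB$. Its $j$-th batch occupies the trials $(j-1)B+1,\dots,jB$ and uses a single act $a$. By convexity, the average law $\bar P$ of this batch lies in $\mathcal M_a$.

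By (2), with probability at least $1-\alpha$, every completed batch satisfies
$$\mathfrak d_{\mathcal F}(\hat P,\bar P)\le x:=\sqrt{\frac{\log(2|\mathcal F|T/\alpha)}{2B}}.$$
On this event, each booked mixture has value
$$\max_wV\Bigl(\sum_aw_a\hat P_a\Bigr)\ge\max_wV\Bigl(\sum_aw_a\bar P_a\Bigr)-\eta-Lx\ge\bar v(\mathcal W)-\eta-Lx.$$
Passing to their convex combination $R$ costs at most $\kappa(V)$. Lemma 1 gives $\mathfrak d_{\mathcal F}(\mu_T,R)\le kB/T$. Hence, with probability at least $1-\alpha$,
$$V(\mu_T)\ge\bar v(\mathcal W)-\kappa(V)-2\eta-L\Bigl(x+\frac{kB}T\Bigr).\tag{3}$$

Take $B=\lceil\sqrt T\rceil$ and $\alpha=1/T$. The strategy does not depend on $\eta$, so it secures $\bar v(\mathcal W)-\kappa(V)$. By Step 1, $\operatorname{pr}_k(V)\le\kappa(V)$.

**Step 3: the lower bound on the price.** Fix $P_1,\dots,P_k$ and $\lambda\in\Delta_k$, and put $P_\lambda=\sum_i\lambda_iP_i$. Define the world $\mathcal W^a$ by
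$$\mathcal M_a=\{P_a\},\qquad\mathcal M_b=\operatorname{conv}\{P_1,\dots,P_k\}\quad(b\ne a).$$
Always performing $a$ shows that $v(\mathcal W^a)\ge\min_iV(P_i)$.

Fix a sequence of empirical strategies. For horizon $T$, choose nonnegative integer quotas $n_i$ with sum $T$ and $n_i/T\to\lambda_i$. Consider the following *reference run*. Act $b$ is answered with $P_b$ if that law has been used fewer than $n_b$ times. Otherwise it is answered with the first law whose quota is not exhausted.

Each $P_i$ is used exactly $n_i$ times, whatever the agent does. So $V(\mu_T)\to V(P_\lambda)$ in probability, by (1) and (2).

Let $I$ be the index of the law used in trial $T$, and choose $a$ with $\Pr(I=a)\ge1/k$. Consider the mechanism that follows the reference rule until quota $a$ is exhausted, and answers every act with $P_a$ afterwards. It always answers $a$ with $P_a$, so it is admissible in $\mathcal W^a$. On the event $\{I=a\}$, its run coincides with the reference run. For every $\varepsilon>0$ it therefore gives
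$$\Pr\bigl(V(\mu_T)\le V(P_\lambda)+\varepsilon\bigr)\ge1/k-o(1).$$

Some $a$ is chosen for infinitely many $T$. In that world the strategies secure no level above $V(P_\lambda)$. Thus $\operatorname{pr}_k(V)\ge\min_iV(P_i)-V(P_\lambda)$, and taking the supremum gives $\operatorname{pr}_k(V)\ge\kappa_k(V)$.

**Step 4: consequences.** Part i) follows from the two bounds, since Carathéodory's theorem gives $\kappa_k=\kappa$ for $k\ge|C|$. Quasi-concavity is equivalent both to $\kappa_2=0$ and to $\kappa=0$, and $\kappa_2\le\kappa_k$. Together with Steps 1 and 2, this gives ii). ∎

#### Proof of Theorem 3

**i)** Put $h=(k\ell/T)^{1/3}$. The values of $V$ differ by at most one, so we may assume $h<1/3$. Then $T\ge2$, $\ell\ge1$ and $k/T\le h^3\le h$. The choice of $B$ gives $x\le h$ and $kB/T\le h+k/T\le2h<1$. Now apply (3) with $\eta=\kappa(V)=0$ and $L=1$.

**ii)** We build a world with $N$ regimes, each of which has its own hidden best act. The classical value presumes knowledge of all $N$ of these acts, while the mechanism can make the agent search for them one after another.

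**Step 1: parameters.** Put
$$\tau=(T/k)^{1/3},\qquad N=\lfloor\tau\rfloor,\qquad g=\frac1{400\tau},\qquad d=1+\lfloor16\log N\rfloor,\qquad m=k-2d-1.$$
Since $T\le e^{k/32}$, we have $2d+1\le3+k/3$. Hence $m\ge k/2\ge64$ if $k_0\ge128$.

Choose $s^1,\dots,s^N\in\{\pm1\}^d$ that differ pairwise in at least $d/4$ positions. They exist because, by Hoeffding's inequality, two uniformly random sign vectors violate this with probability at most $e^{-d/8}<N^{-2}$.

**Step 2: the worlds.** Consequences are vectors with one coordinate labelled $0$ and one coordinate for each $s\in\{\pm1\}^d$. There are $2d$ *partner* acts, one *bonus* act and $m$ *candidate* acts.

A world $\mathcal W_\sigma$ is indexed by a list $\sigma=(\sigma_1,\dots,\sigma_N)$ of candidates. We call $\sigma_j$ *right* in regime $j$, and all other candidates *wrong* in that regime. The acts have the following laws.

| Act | Coordinate $0$ | Coordinate $s$ |
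|---|---|---|
| partner $(i,\pm)$, $i\le d$ | $1$ | $-1\pm s_i$ |
| bonus | $1+4g$ | $-1$ |
| candidate, in regime $j$ | $-1+\xi$ | $1-\langle s^j,s\rangle/d$ |

Here $\xi\in\{\pm1\}$ has mean $0$ for the right candidate and mean $-g$ for a wrong one.

Let $\mathcal M_a$ be the convex hull of the listed laws of act $a$ and the point mass at the zero vector. The set $C$ of all these vectors is finite and does not depend on $\sigma$. All coordinates lie in $[-2,2]$. Let $\mathcal F$ consist of the functions $c\mapsto(2+c_l)/4$, one for each coordinate $l$. Then $|\mathcal F|=2^d+1\le3N^{12}\le T^4$.

**Step 3: $v(\mathcal W_\sigma)\ge1/2$.** Let $\theta$ be a probability vector on the coordinates. Call an act *safe* if $\langle\theta,c\rangle$ has nonnegative mean under all of its laws. We show that a safe act exists.

Put $y=\sum_s\theta_s-\theta_0$ and $z=\sum_s\theta_s\,s\in\mathbb R^d$. The means for the three rows of the table are
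$$-y\pm z_i,\qquad-y+4g\theta_0,\qquad y-\frac{\langle s^j,z\rangle}{d}-g\theta_0\mathbf 1\{\text{wrong}\}.$$
If neither a partner nor the bonus act is safe, then $y>\|z\|_\infty$ and $y>4g\theta_0$.

Call regime $j$ *critical* if $\langle s^j,z\rangle/d>3y/4$. For $j\ne j'$ we have $\|s^j+s^{j'}\|_1\le3d/2$, so $\langle s^j+s^{j'},z\rangle/d<3y/2$. Thus at most one regime is critical.

In a noncritical regime, every candidate has mean at least $y/4-g\theta_0>0$. In a critical regime, the right candidate has mean at least $y-\|z\|_\infty>0$. So the right candidate of the critical regime is safe. If no regime is critical, every candidate is safe.

Now take any $P_a\in\mathcal M_a$, with mean vectors $x_a$. We have shown that $\max_a\langle\theta,x_a\rangle\ge0$ for every $\theta$. By the minimax theorem, some mixture of the $x_a$ is nonnegative in all coordinates. Thus $\bar v(\mathcal W_\sigma)\ge1/2$, and Theorem 2 ii) gives the claim.

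**Step 4: a reference run.** Fix an empirical strategy, and draw the $\sigma_j$ independently and uniformly. Split the horizon into $N$ consecutive phases of lengths $T_j\le\lceil T/N\rceil\le4T/\tau$. In phase $j$, answer all acts according to the table, with regime $j$.

Condition on the history before phase $j$, which is independent of $\sigma_j$. Let $n_a$ count the trials of candidate $a$ in this phase. Write $\mathbb E_a$ for expectation given $\sigma_j=a$, and $\mathbb E_0$ for expectation in the auxiliary experiment where all candidates are wrong.

The Kullback–Leibler divergence of a sign with mean $-g$ from a fair sign is at most $g^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_an_a\le\mathbb E_0n_a+T_j\,g\sqrt{\mathbb E_0n_a/2}.$$
Average over $a$, using $\sum_a\mathbb E_0n_a\le T_j$, Jensen's inequality and $T_j/(2m)\le4\tau^2$. The expected number of trials of the right candidate in phase $j$ is at most
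$$T_j\Bigl(\frac1m+g\sqrt{\frac{T_j}{2m}}\Bigr)\le T_j\Bigl(\frac1{64}+\frac1{200}\Bigr)<\frac{T_j}{32}.$$
By Markov's inequality, with probability at least $3/4$, at most $T/8$ trials in total use a right candidate.

Let $Z(t)$ be the sum of the centred signs $\xi$ over the candidate trials up to time $t$, and put $D=gT/20$. Given $\sigma$, this is a martingale whose increments have conditional variance at most one. Doob's inequality gives
$$\Pr\Bigl(\max_{t\le T}|Z(t)|>D\Bigr)\le\frac{T}{D^2}\le\frac{400^3}{k}\le\frac14$$
if $k_0\ge4\cdot400^3$.

Let $E$ be the event that $\max_t|Z(t)|\le D$ and at most $T/8$ trials use a right candidate. Then $\Pr(E)\ge1/2$.

**Step 5: on $E$, some cumulative coordinate falls below $-D$.** Let $n_{\rm c},n_{\rm p},n_{\rm b},n_{\rm w}$ count the candidate, partner, bonus and wrong-candidate trials up to a given time. Put $u=n_{\rm c}-n_{\rm p}-n_{\rm b}$. Let $q\in\mathbb R^d$ be the sum of $\pm e_i$ over the trials of the partners $(i,\pm)$, and of $-s^j/d$ over the candidate trials of each phase $j$.

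From the table, the cumulative coordinates are
$$S_0=-u+4g\,n_{\rm b}-g\,n_{\rm w}+Z,\qquad S_s=u+\langle q,s\rangle.$$
In particular $\min_sS_s=u-\|q\|_1$.

Suppose that $E$ occurs and all cumulative coordinates stay at least $-D$ at all times. Then $u\ge-D$. Adding $S_0$ and $\min_sS_s$ gives, at all times,
$$\|q\|_1+g\,n_{\rm w}\le4g\,n_{\rm b}+3D.\tag{4}$$
Hence $\|q\|_1\le5gT$ throughout.

Within one phase, all candidate trials move $q$ by the same vector of $\ell_1$-norm one, and each partner trial moves it by a vector of norm one. So in each phase the candidate trials outnumber the partner trials by at most $10gT$. At time $T$ this gives
$$n_{\rm b}=n_{\rm c}-n_{\rm p}-u\le10NgT+D\le\frac{11}{400}T.$$
Inserting this into (4) yields
$$n_{\rm w}\le4n_{\rm b}+\frac{3T}{20}\le0.26\,T.$$

On the other hand, $n_{\rm c}=(T+u)/2\ge(T-D)/2$. On $E$ this implies
$$n_{\rm w}\ge\frac{3T}8-\frac D2>0.37\,T,$$
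a contradiction.

**Step 6: the mechanism.** Follow the reference run until some cumulative coordinate first falls below $-D$. From then on, answer every act with the zero vector. This mechanism is admissible in $\mathcal W_\sigma$. By Steps 3–5, with probability at least $1/2$,
$$V(\mu_T)<\frac12-\frac D{4T}\le v(\mathcal W_\sigma)-\frac1{32000}\Bigl(\frac kT\Bigr)^{1/3}.$$
This probability is an average over $\sigma$, so the same bound holds for some fixed $\sigma$. ∎

#### Proof of Theorem 4

In Step 3 of the proof of Theorem 2, the answer to each possible act is determined by the past. Those mechanisms are therefore admissible in the blind worlds $\prod_b\mathcal M_b$. Hence the price is at least $\kappa_k(V)$, which is positive unless $V$ is quasi-concave. Step 1 of that proof shows that the classical value is at most $\bar v(\mathcal N)$.

Now let $V$ be quasi-concave. Treat each $p\in\mathcal G_n$ as a new act, performed by drawing an original act from $p$. Given the past, its consequence has a law in the convex set $\mathcal M_p=\{p\cdot m:m\in\mathcal N\}$. These sets form a world $\mathcal W_n$ in the sense of Definition 1.

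Take any laws $p\cdot m^p\in\mathcal M_p$. Apply Lemma 2 with $G=\{P:V(P)\ge\bar v(\mathcal N)\}$. The mixture $\sum_p\lambda_p\,p\cdot m^p$ is within $\mathfrak d_{\mathcal F}$-distance $k/n$ of $\sum_p\lambda_p\,w\cdot m^p\in G$. By (1),
$$\bar v(\mathcal W_n)\ge\bar v(\mathcal N)-\eta-\frac{Lk}{n}.$$

Let $n\to\infty$ with $T$, so slowly that $|\mathcal G_n|\le T^{1/4}$ for large $T$. Run the stock strategy on $\mathcal G_n$ with $B=\lceil\sqrt T\rceil$. Inequality (3), with $|\mathcal G_n|$ in place of $k$ and $\alpha=1/T$, shows that it secures $\bar v(\mathcal N)$. ∎

#### Proof of Corollary 1

The set $G$ meets the unit ball, so the distance is at most $2$. We may therefore assume $T^{1/k}\ge2$. Put $n=\lfloor T^{1/k}\rfloor-1$. Then $n\ge T^{1/k}/3$ and $|\mathcal G_n|\le T^{1-1/k}$.

Apply Theorem 1 to the acts $p\in\mathcal G_n$, the sets $C_p=\{p\cdot m:m\in\mathcal N\}$ and the concave criterion
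$$V(P)=-\operatorname{dist}(\text{mean of }P,\ G)$$
on finitely supported laws. Lemma 2 gives $v^\circ\ge-k/n$.

The contamination in Theorem 1 ii) moves the mean by at most $2\gamma\le2|\mathcal G_n|/T$. The distance is therefore at most
$$\frac kn+2T^{-1/k}\le(3k+2)\,T^{-1/k}.\qquad∎$$
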